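\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\GA{{\mathcal A}}
\def\GC{{\mathcal C}}
\def\GF{{\mathcal F}}
\def\re{\mathop{\rm Re}}
\def\im{\mathop{\rm Im}}
\def\dist{\mathop{\rm dist}}
\def\beq{\begin{equation}}
\def\eeq{\end{equation}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{Weighted Hankel operators and the\\ reproducing kernel thesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abusaksaka and Partington left open whether the boundedness of a weighted Hankel
operator, with kernel $w(t)h(t+\tau)w(\tau)$, can be tested on exponentials.
Among weights that are square integrable near $0$ and have $tw'(t)/w(t)$ bounded,
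we determine those for which it can, and we find the order of the best constant
for each weight. A non-increasing weight in this class admits the test if and only
if it is bounded and is either bounded away from zero or square integrable.
For the Glover operator the test fails, and its worst-case loss on stable systems
of degree at most $n$ has exact order $\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

This paper concerns the weighted Hankel operators on $L^2(0,\infty)$,
\beq\label{eq:gamma}
(\Gamma_{h,w}u)(t)=\int_0^\infty w(t)h(t+\tau)w(\tau)u(\tau)\,d\tau,
\eeq
associated with a linear system with impulse response $h$. The weight $w=1$ gives
the Hankel operator of $H^\infty$ model reduction. Up to a constant,
$w(t)=t^{-1/4}$ gives the Glover operator of $L^2$ model reduction \cite{GLP}.

Abusaksaka and Partington \cite{AP} studied these operators for diffusive systems,
that is, for
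\beq\label{eq:diff}
h(t)=\int_{\CC_-}e^{pt}\,d\mu(p),
\eeq
where $\mu$ is a measure on the open left half-plane $\CC_-$. They characterized
boundedness when $w$ is a power and $\mu$ is a positive measure on the negative real
axis. For general $h$ and $w=1$ one has Bonsall's theorem \cite{bonsall}, the
\emph{reproducing kernel thesis}: it is enough to test the operator on the functions
$k_p(t)=e^{pt}$, $p\in\CC_-$. Whether this extends to other weights is left open in
\cite[Sec.~2.2]{AP}. In the weighted setting it is equally natural to test on the
functions $wk_p$, so we treat both possibilities and put
\[
T_\kappa(h)=\sup_{p\in\CC_-}
\frac{\|\Gamma_{h,w}(w^\kappa k_p)\|_2}{\|w^\kappa k_p\|_2}\qquad(\kappa=0,1).
\]

The closest earlier work deals mainly with power weights. Reproducing kernel
theses for generalized Hankel operators were studied by Jacob, Rydhe and Wynn
\cite{JRW}, in connection with admissibility for positive powers. Hankel forms on
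Bergman spaces with doubling weights, which correspond to certain increasing $w$,
are treated in \cite{DRWW}. Negative powers lead to Dirichlet-type spaces, whose
Carleson measures are described by capacities and not by a condition on single boxes
\cite{stegenga}. Wynn \cite{wynn} used this to disprove the weighted Weiss conjecture
for normal operators. Hankel forms on the Dirichlet space are governed by Carleson
measures \cite{ARSW}, so a failure of the thesis for negative powers is to be
expected. Our aim is to find exactly where it fails, and by how much.\\

We call $w:(0,\infty)\to(0,\infty)$ \emph{regular} if it is locally absolutely
continuous and, for some $\beta\ge1$,
\beq\label{eq:reg}
|tw'(t)|\le\beta w(t)\quad\hbox{a.e.},\qquad \int_0^1w(t)^2\,dt<\infty.
\eeq
No monotonicity is assumed. A \emph{descent} is a finite sequence
$0<t_1<\dots<t_N$ such that
\[
w\le w(t_j)\ \hbox{ on }[t_j,t_{j+1}],\qquad
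w(t_{j+1})\le\tfrac12w(t_j)\qquad(1\le j<N).
\]
Define
\[
\Omega_0(t)=\sup_{0<s\le t}sw(s)^2,\qquad \Omega_1(t)=\int_0^tw(s)^2\,ds,
\]
and, taking the supremum over all descents,
\[
\Lambda_\kappa=1+\sup\sum_{j=1}^N\frac{t_jw(t_j)^2}{\Omega_\kappa(t_j)}.
\]

Our main result, Theorem \ref{thm:main}, is that for every regular weight the best
constant in the inequality $\|\Gamma_{h,w}\|\le K\,T_\kappa(h)$ is comparable to
$\sqrt{\Lambda_\kappa}$, with factors depending only on $\beta$. Both forms of the
thesis hold if $\Lambda_0<\infty$, and both fail otherwise. Corollary
\ref{cor:mono} makes this explicit for monotone regular weights. For example, when
$w(t)=(1+t)^\alpha$ the thesis fails precisely for $-\frac12\le\alpha<0$.
For $w(t)=t^\alpha$ with $-\frac12<\alpha<0$, Theorem \ref{thm:power} shows that the
best constant for stable systems of McMillan degree at most $n$ has order
$\sqrt{\log n}$. The lower bounds come from finite-dimensional systems whose poles
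form a stage of a Cantor set on a vertical line, and whose residues have
Rudin--Shapiro signs.

\begin{rem}
We allow any measurable $h$ with
$\int_\varepsilon^\infty|h(t)|e^{-\varepsilon t}\,dt<\infty$ for all $\varepsilon>0$.
This includes $L^1$, $L^2$ and the diffusive systems of \cite{AP}. By Fubini's theorem,
\eqref{eq:gamma} converges absolutely for almost every $t$ if $u=w^\kappa k_p$, or if
$u\in L^2$ has compact support in $(0,\infty)$. We define
$\|\Gamma_{h,w}\|\in[0,\infty]$ using the latter functions. Truncation and Fatou's lemma
give $T_\kappa(h)\le\|\Gamma_{h,w}\|$.
\end{rem}

\section{Testing conditions and weighted Hankel operators}

\subsection{Regular weights}

From now on $w$ is regular. Unless we say otherwise, the constants implied by
$\lesssim$ and $\asymp$ depend only on $\beta$. We write
$\lambda_\kappa(t)=tw(t)^2/\Omega_\kappa(t)$ and $w_n=w(2^n)$. When
$\kappa\in\{0,1\}$ is fixed we drop it from $\Omega$, $\lambda$ and $\Lambda$.

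By \eqref{eq:reg},
\beq\label{eq:doub}
w(s)/w(t)\le\max(s/t,t/s)^\beta\qquad(s,t>0).
\eeq
In particular $t_{j+1}\ge2^{1/\beta}t_j$ in a descent. It also follows that
$\Omega_0\lesssim\Omega_1$ and $\|wk_{-1/L}\|_2^2\asymp\Omega_1(L)$. For either value of
$\kappa$, the function $\Omega$ is non-decreasing and
\beq\label{eq:omega}
tw(t)^2\lesssim\Omega(t),\qquad
\Omega(t)\le\Omega(s)+t\max_{[s,t]}w^2\quad(s\le t).
\eeq
Hence $\Omega(2t)\lesssim\Omega(t)$. Moreover,
\beq\label{eq:lam}
\lambda(s)\lesssim A^2\lambda(t)\qquad\hbox{if $s\le t$ and $w\le Aw(t)$ on $[s,t]$},
\eeq
since \eqref{eq:omega} then gives
$1/\lambda(t)\le A^2/\lambda(s)+A^2\lesssim A^2/\lambda(s)$.

Given $R>0$ and an integer $j\ge0$, put
\beq\label{eq:sj}
s_j=\sup\{t\in(0,R]:w(t)\ge2^jw(R)\},
\eeq
with $s_j=0$ if this set is empty. Then $s_0=R$ and $s_j\to0$. If $s_j>0$, then
$w(s_j)=2^jw(R)$ and $s_j<\dots<s_0$ is a descent. Thus
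$\sum_{s_j>0}\lambda(s_j)\le\Lambda$.

\begin{lem}\label{lem:same}
$\Lambda_0$ is finite if and only if $\Lambda_1$ is finite.
\end{lem}

\begin{proof}
We have $\Lambda_1\lesssim\Lambda_0$, because $\Omega_0\lesssim\Omega_1$. Suppose that
$\Lambda_1<\infty$. Fix $R$, and let $U_j=\int_0^{s_j}w^2$, so that $U_j\to0$.
If $s_j>0$, then $w\le2w(s_j)$ on $(s_{j+1},s_j]$, and so
\[
U_j-U_{j+1}\le4s_jw(s_j)^2=4\lambda_1(s_j)U_j\le4\Omega_0(R).
\]
As long as $U_j>8\Omega_0(R)$, this gives $U_{j+1}\ge U_j/2$, and therefore
$\log(U_j/U_{j+1})\le8\lambda_1(s_j)$. Summing, we find that
$\Omega_1(R)\le8e^{8\Lambda_1}\Omega_0(R)$ for every $R$. Hence $\Lambda_0<\infty$.
\end{proof}

\subsection{Upper bounds}

Fix $\eta\in C_c^\infty(\frac12,8)$ equal to $1$ on $[1,4]$, and
$\chi\in C_c^\infty(-\frac14,\frac14)$ equal to $1$ on $[0,\frac18]$, both with values
in $[0,1]$. Write $\widehat f(\xi)=\int f(t)e^{-i\xi t}\,dt$. For $l\in\ZZ$ let
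\[
h_l(t)=\eta(2^{-l}t)h(t),\qquad a_l=w_l^2|\widehat{h_l}|^2,\qquad
S_lf(\xi)=\int_0^{2^{l+1}}f(\tau)e^{i\xi\tau}\,d\tau.
\]
We first show that either test implies a box condition.

\begin{lem}\label{lem:box}
If $T_\kappa(h)\le1$, then for each $n\in\ZZ$ and each interval $I$ of length $2^{-n}$,
\[
\sum_{l\ge n}\int_Ia_l(\xi)\,d\xi\lesssim\frac1{\Omega_\kappa(2^n)}.
\]
\end{lem}

\begin{proof}
Let $L=2^n$, $A=\|w^\kappa k_{-1/L}\|_2$ and
$u_y(\tau)=w(\tau)^\kappa\chi(\tau/L)e^{-iy\tau}$ for $y\in\RR$, $\tau>0$.
Fourier inversion for $\chi(t)e^t$ expresses $u_y$ as an integral of the functions
$w^\kappa k_p$ with $\re p=-1/L$, against a measure of fixed total variation. Hence
$\|\Gamma_{h,w}u_y\|_2\lesssim A$. Put $f=wu_0\ge0$ and
\[
H_y(t)=\int_0^\infty h(t+\tau)e^{-iy(t+\tau)}f(\tau)\,d\tau\qquad(t>0),
\]
so that $\|wH_y\|_2\lesssim A$ for every $y$.

For $l\ge n$, define $H_{l,y}$ on $\RR$ by the same formula with $h_l$ in place of $h$.
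It vanishes outside $[2^{l-2},2^{l+3}]$. Writing $\eta(t)=\int g(v)e^{-ivt}\,dv$, where
$g$ is a Schwartz function, we have
\[
H_{l,y}(t)=\int_\RR2^lg(2^l(v-y))H_v(t)\,dv\qquad\hbox{for a.e. }t>0.
\]
Let $q_l(v)=\int_{2^{l-2}}^{2^{l+3}}|wH_v|^2\,dt$. Then $\sum_lq_l(v)\lesssim A^2$, and by
the Cauchy--Schwarz inequality
\[
w_l^2\|H_{l,y}\|_2^2\lesssim\int_\RR2^l|g(2^l(v-y))|\,q_l(v)\,dv.
\]
For $l\ge n$ we have $\int_I2^l|g(2^l(v-y))|\,dy\lesssim(1+L\dist(v,I))^{-2}$. Therefore
\[
\sum_{l\ge n}w_l^2\int_I\|H_{l,y}\|_2^2\,dy\lesssim A^2|I|.
\]
On the other hand, if $\xi,y\in I$, then $|(\xi-y)\tau|\le\frac14$ on the support of $f$.
So for $y\in I$ Plancherel's theorem gives
\[
2\pi\|H_{l,y}\|_2^2=\int_\RR|\widehat{h_l}(\xi)|^2|\widehat f(y-\xi)|^2\,d\xi
\ge\frac14\|f\|_1^2\int_I|\widehat{h_l}|^2.
\]
Thus $\sum_{l\ge n}\int_Ia_l\lesssim A^2/\|f\|_1^2$.

If $\kappa=1$, then $A^2\asymp\|f\|_1\asymp\Omega_1(L)$ and we are done. If $\kappa=0$,
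then $A^2=L/2$ and $\|f\|_1\gtrsim Lw(L)$, so the sum is $\lesssim1/(2^nw_n^2)$. The sum
can only increase when we replace $n$ by $m\le n$ and enlarge $I$ to have length
$2^{-m}$. Since $\sup_{m\le n}2^mw_m^2\asymp\Omega_0(2^n)$, the result follows.
\end{proof}

The next step is the standard splitting of a Hankel form into two paraproducts.

\begin{lem}\label{lem:tri}
Let $b_l=a_l+a_{l+1}$. Then
\[
\|\Gamma_{h,w}\|^2\lesssim\sup_u\sum_{l\in\ZZ}\int_\RR b_l\,|S_l(wu)|^2,
\]
where $u$ runs over the unit vectors of $L^2$ with compact support in $(0,\infty)$.
\end{lem}

\begin{proof}
Let $J_l=[2^l,2^{l+1})$. For compactly supported $u,v\in L^2$, the symmetric form
$B(u,v)=\int(\Gamma_{h,w}u)v$ satisfies
\[
B(u,v)=\sum_lB(u1_{(0,2^{l+1})},v1_{J_l})+\sum_lB(v1_{(0,2^l)},u1_{J_l}).
\]
The $l$th terms involve $h$ only on $[2^l,2^{l+2}]$, where $h=h_l$. By Plancherel's
theorem they are bounded by constant multiples of
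\[
\|v1_{J_l}\|_2\Big(\int a_l|S_l(wu)|^2\Big)^{1/2}\quad\hbox{and}\quad
\|u1_{J_l}\|_2\Big(\int a_l|S_{l-1}(wv)|^2\Big)^{1/2}.
\]
Now sum over $l$, using the Cauchy--Schwarz inequality.
\end{proof}

Let $\GF f(z)=\int_0^\infty f(\tau)e^{iz\tau}\,d\tau$ for $\im z>0$. Carleson's theorem
\cite[Chap.~II]{garnett} states that $\int|\GF f|^2\,d\sigma\lesssim B\|f\|_2^2$ whenever
$\sigma\ge0$ and $\sigma(I\times(0,|I|])\le B|I|$ for all intervals $I$. We need it in the
following form.

\begin{lem}\label{lem:carl}
Suppose that $c_l\ge0$ and $\sum_{l\ge n}\int_Ic_l\le B|I|$ whenever $|I|=2^{-n}$. Then
$\sum_l\int c_l|S_lf|^2\lesssim B\|f\|_2^2$ for $f\in L^2(0,\infty)$.
\end{lem}

\begin{proof}
Put $\theta(t)=(1_{(0,2)}(t)-e^{-t})e^{t/2}$ and $f_l(\tau)=\theta(2^{-l}\tau)f(\tau)$. Then
\[
S_lf(\xi)=\GF f(\xi+i2^{-l})+\GF f_l(\xi+i2^{-l-1}).
\]
For the first term, apply Carleson's theorem to the measure having density $c_l$ on the
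line $\im z=2^{-l}$ for every $l$. For the second, apply it separately for each $l$ to
the measure with density $c_l$ on $\im z=2^{-l-1}$. Finally,
$\sum_l\|f_l\|_2^2\lesssim\|f\|_2^2$, since $|\theta(t)|\lesssim\min(t,e^{-t/2})$.
\end{proof}

We now pass from the box condition to a weighted embedding. The idea is to cut
$S_l(wu)$ at the places where $w$, read backwards from $2^l$, reaches a new height.

\begin{prop}\label{prop:emb}
Suppose that $b_l\ge0$ and $\sum_{l\ge n}\int_Ib_l\le1/\Omega(2^n)$ whenever
$|I|=2^{-n}$. Then, for $u\in L^2$ with compact support in $(0,\infty)$,
\[
\sum_l\int b_l\,|S_l(wu)|^2\lesssim\Lambda\|u\|_2^2.
\]
\end{prop}

\begin{proof}
Call $\ell(r)=\lfloor\log_2w_r\rfloor$ the level of $r\in\ZZ$. Let $r^*$ be the largest
integer less than $r$ whose level exceeds $\ell(r)$, with $r^*=-\infty$ if there is none.
Let $\GA(l)$ consist of the integers among $l,l^*,l^{**},\dots$. Their levels are
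distinct, and if $r\in\GA(l)$ then $w_m\le w_r$ for $r\le m\le l$. We claim that
\beq\label{eq:anc}
\sum_{r\in\GA(l)}\lambda(2^r)\lesssim\Lambda.
\eeq
Take $R=2^l$ in \eqref{eq:sj}. Given $r\in\GA(l)$, choose $j\ge0$ with
$2^jw_l\le w_r<2^{j+1}w_l$. Then $2^r\le s_j\le R$, and $w\le2^{\beta+1}w(s_j)$ on
$[2^r,R]$. By \eqref{eq:lam}, $\lambda(2^r)\lesssim\lambda(s_j)$. Each $j$ arises from at
most two values of $r$, which proves \eqref{eq:anc}.

Put $G_r=S_r(wu)-S_{r^*}(wu)$, where $S_{-\infty}=0$. Then
$S_l(wu)=\sum_{r\in\GA(l)}G_r$. By \eqref{eq:anc} and the Cauchy--Schwarz inequality,
\beq\label{eq:cs}
\sum_l\int b_l|S_l(wu)|^2\lesssim\Lambda\sum_r\int c_r|G_r|^2,\qquad
c_r=\frac1{\lambda(2^r)}\sum_{l:\,r\in\GA(l)}b_l.
\eeq

Partition $\ZZ$ into the classes $\GC=\{r:\ell(r)=j,\ r^*=q\}$, and fix one of them.
For $r\in\GC$, all integers in $(q,r]$ have level at most $j$. Hence \eqref{eq:lam} gives
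$\lambda(2^{r_0})\lesssim\lambda(2^r)$ whenever $r_0\le r$ both lie in $\GC$.
Let $|I|=2^{-n}$, and let $r_0$ be the least element of $\GC$ with $r_0\ge n$, if there
is one. Each $\GA(l)$ meets $\GC$ at most once. Cutting $I$ into intervals of length
$2^{-r_0}$, we therefore get
\[
\sum_{r\in\GC,\,r\ge n}\int_Ic_r
\lesssim\frac1{\lambda(2^{r_0})}\sum_{l\ge r_0}\int_Ib_l
\le\frac{2^{r_0}|I|}{\lambda(2^{r_0})\Omega(2^{r_0})}
=\frac{|I|}{w_{r_0}^2}\le4^{-j}|I|.
\]
Let $E_\GC=\bigcup_{r\in\GC}(2^{q+1},2^{r+1})$. For $r\in\GC$ we have
$G_r=S_r(wu1_{E_\GC})$, so Lemma \ref{lem:carl} gives
\[
\sum_{r\in\GC}\int c_r|G_r|^2\lesssim4^{-j}\int_{E_\GC}w^2|u|^2.
\]
On $E_\GC$ we have $w\le2^{j+1+\beta}$. The sets $E_\GC$ belonging to one level $j$ are
disjoint: if another class of level $j$ has parameter $q'>q$, then $\ell(q')>j$, which
forces $q'>r$ for all $r\in\GC$. Thus
\[
\sum_r\int c_r|G_r|^2\lesssim
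\sum_{j\in\ZZ}4^{-j}\int_{\{w\le2^{j+1+\beta}\}}w^2|u|^2\lesssim\|u\|_2^2,
\]
and the result follows from \eqref{eq:cs}.
\end{proof}

\subsection{Lower bounds}

We shall use the Golay--Rudin--Shapiro inequality (see \cite{rudin}, and \cite{DJ} for
this way of writing the signs): if $|z_1|=\dots=|z_r|=1$, then
\beq\label{eq:rs}
\Big|\sum_{x\in\{0,1\}^r}(-1)^{x_1x_2+\dots+x_{r-1}x_r}z_1^{x_1}\cdots z_r^{x_r}\Big|
\le2^{(r+1)/2}.
\eeq
Indeed, the sum is $(1,1)D_1MD_2\cdots MD_r(1,1)^T$, where $D_k={\rm diag}(1,z_k)$ and
$M=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ has norm $\sqrt2$.

\begin{prop}\label{prop:ex}
Fix $\kappa$ and a descent $t_1<\dots<t_N$. There are $R\in\{t_1,\dots,t_N\}$, $c>0$, and
a non-empty set $X\subset\RR$ with at most $2\Omega(t_N)/\Omega(t_1)$ elements, such that
for a suitable choice of signs the function
\[
h(t)=c\,e^{-t/R}\sum_{\xi\in X}\pm e^{i\xi t}
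\]
has the following properties.\\
(i) The compression of $\Gamma_{h,w}$ to $L^2(0,2R)$ has norm
$\gtrsim\big(\sum_j\lambda(t_j)\big)^{1/2}$.\\
(ii) $T_0(h)+T_\kappa(h)\lesssim1$.\\
(iii) $\sup_{t>0}|h(t)|\lesssim1/\Omega(t_1)$.
\end{prop}

\begin{proof}
Let $q$ be a large integer, to be chosen depending only on $\beta$. Every subsequence of
a descent is a descent. On keeping the best residue class of indices modulo $q$, we may
therefore assume that $w(t_{j+1})\le2^{-q}w(t_j)$. Put $\delta=2^{-q/(2\beta)}$. By
\eqref{eq:doub}, $t_j\le\delta t_{j+1}$, and $w\le\delta w(t_j)$ on
$[\delta t_{j+1},t_{j+1}]$. Now \eqref{eq:omega} gives
\beq\label{eq:growth}
\Omega(t)\lesssim\frac t{t_j}\Omega(t_j)\quad(t_j\le t\le t_{j+1}),\qquad
\Omega(t_{j+1})\lesssim\delta\,\frac{t_{j+1}}{t_j}\Omega(t_j),
\eeq
with constants independent of $q$. For the second estimate, apply the first at
$t=\delta t_{j+1}$ and use \eqref{eq:omega} again.

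Let $R=t_N$, $n_j=\lfloor\log_2t_j\rfloor$ and $d_j=\lfloor\log_2\Omega(t_j)\rfloor$.
By \eqref{eq:growth} we can fix $q$ so that
$0\le d_{j+1}-d_j\le n_{j+1}-n_j-3$. Define
\[
D=\bigcup_{j<N}\{m\in\ZZ:n_j+3<m\le n_j+3+d_{j+1}-d_j\},\qquad
\nu_n=2^{\#\{m\in D:\,m>n\}}.
\]
Then $D$ contains none of $n_j+1$, $n_j+2$, $n_j+3$, and
\beq\label{eq:nu}
\nu_{n_j}=2^{d_N-d_j}\asymp\frac{\Omega(R)}{\Omega(t_j)},\qquad
\nu_n\lesssim\frac{\Omega(R)}{\Omega(2^n)}\quad(2^n\le R).
\eeq
The last estimate is clear for $n\le n_1$. For $n_j\le n\le n_{j+1}$ it follows from
\[
\nu_n\le\max\big(2^{n_j+3-n}\nu_{n_j},\,\nu_{n_{j+1}}\big),\qquad
\Omega(2^n)\lesssim\min\big(2^{n-n_j}\Omega(t_j),\,\Omega(t_{j+1})\big).
\]

Write $D=\{m_1<\dots<m_d\}$, so that $2^d\le2\Omega(t_N)/\Omega(t_1)$. For
$x\in\{0,1\}^d$, and a vector $\gamma\in\{0,1\}^d$ to be chosen, set
\[
\xi_x=2\pi\sum_kx_k2^{-m_k},\qquad
\epsilon_x=(-1)^{x_1x_2+\dots+x_{d-1}x_d+\gamma\cdot x},\qquad
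P(t)=\sum_x\epsilon_xe^{i\xi_xt}.
\]
Let $\psi=wk_{-1/R}$, $c=\|\psi\|_2^{-1}\Omega(R)^{-1/2}$ and $h(t)=ce^{-t/R}P(t)$.
Property (iii) follows from \eqref{eq:rs}, since
$\|\psi\|_2^2\asymp\Omega_1(R)\gtrsim\Omega(t_1)$.\\

To prove (i), define $Z:L^2(0,2R)\to\ell^2(\{0,1\}^d)$ by
$(Zu)_x=\int\psi(\tau)u(\tau)e^{i\xi_x\tau}\,d\tau$. Then
\[
\Gamma_{h,w}u(t)=c\,\psi(t)\sum_x\epsilon_x(Zu)_xe^{i\xi_xt}.
\]
Take a unit vector $u$ with $\|Zu\|=\|Z\|$. By orthogonality, the mean over $\gamma$ of
$\int_0^{2R}|\Gamma_{h,w}u|^2$ is $c^2\|Z\|^2\int_0^{2R}\psi^2\gtrsim\|Z\|^2/\Omega(R)$.
Fix $\gamma$ for which the integral is at least its mean. Applying $Z^*$ to the constant
vector gives
\beq\label{eq:Z}
\|Z\|^2\ge2^{-d}\int_0^{2R}\psi(t)^2\Big|\sum_xe^{i\xi_xt}\Big|^2dt.
\eeq
Let $L=2^{n_j}$. The gap in $D$ after $n_j$ ensures that
$L\xi_x\in2\pi\ZZ+[0,\pi/4]$ for all $x$. With $\theta=L(\xi_x-\xi_{x'})$, we have
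\[
\int_{L/2}^{3L/2}\Big(1-\frac{2|t-L|}L\Big)\Big|\sum_xe^{i\xi_xt}\Big|^2dt
=\frac L2\sum_{x,x'}\cos\theta\,\Big(\frac{\sin(\theta/4)}{\theta/4}\Big)^2
\gtrsim L\,2^d\nu_{n_j}.
\]
Here every term is non-negative, and $|\theta|\le\pi/4$ for the $2^d\nu_{n_j}$ pairs with
$x_k=x'_k$ whenever $m_k\le n_j$. The intervals $[L/2,3L/2]$ are disjoint for different
$j$, and $\psi\gtrsim w(t_j)$ on the $j$th of them. So \eqref{eq:Z} and \eqref{eq:nu} give
$\|Z\|^2\gtrsim\Omega(R)\sum_j\lambda(t_j)$, which proves (i).\\

For (ii), let $n\in\ZZ$, and let $f$ be a Lipschitz function supported in
$[2^{n-1},2^{n+1}]$ with $|f|+2^n|f'|\le1$. We claim that
\beq\label{eq:packet}
\Big|\int P(t+\tau)f(\tau)e^{iy\tau}\,d\tau\Big|\lesssim2^n\sqrt{\nu_n}
\qquad(t,y\in\RR).
\eeq
Group the terms of $P$ according to the digits $x_k$ with $m_k\le n$. This gives
$P(t)=\sum_\omega\pm e^{i\omega t}P_\omega(t)$, where the $\omega$ are distinct multiples
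of $2\pi2^{-n}$. Only the last of these digits interacts with the remaining ones in
$\epsilon_x$, so each $P_\omega$ is one of two fixed polynomials $P^+$ and $P^-$.
Their frequencies lie in $[0,2\pi2^{-n}]$, and $|P^\pm|\le\sqrt{2\nu_n}$ by \eqref{eq:rs}.
By Bernstein's inequality, the functions $g_\pm(v)=P^\pm(t+2^nv)f(2^nv)$ satisfy
$|g_\pm|+|g_\pm'|\lesssim\sqrt{\nu_n}$. They are supported in $[\frac12,2]$.
The left side of \eqref{eq:packet} is at most
\[
2^n\sum_\pm\sum_{k\in\ZZ}|\widehat{g_\pm}(2\pi k-2^ny)|
\lesssim2^n\sum_\pm\big(\|g_\pm\|_2+\|g_\pm'\|_2\big).
\]
In the last step we used the Cauchy--Schwarz inequality with weights
$1+(2\pi k-2^ny)^2$, followed by Bessel's inequality on $[0,2]$. This proves
\eqref{eq:packet}.

Now let $p=-a+iy\in\CC_-$ and $\iota\in\{0,\kappa\}$, and define $L\le R$ by
$1/L=a+1/R$. Then
\[
\Gamma_{h,w}(w^\iota k_p)(t)
=c\,\psi(t)\int_0^\infty P(t+\tau)w(\tau)^{1+\iota}e^{-\tau/L}e^{iy\tau}\,d\tau.
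\]
Insert a partition of unity $\sum_n\varphi(2^{-n}\tau)=1$, with
$0\le\varphi\in C_c^\infty(\frac12,2)$. By \eqref{eq:reg} and \eqref{eq:packet}, the
integral is bounded by a constant times
\begin{align*}
\sum_n2^nw_n^{1+\iota}\sqrt{\nu_n}\,e^{-2^{n-2}/L}
&\lesssim\sum_{2^n\le L}2^nw_n^{1+\iota}\sqrt{\nu_n}\\
&\lesssim\Omega(R)^{1/2}\int_0^L\frac{w(\tau)^{1+\iota}}{\Omega(\tau)^{1/2}}\,d\tau.
\end{align*}
The first inequality uses \eqref{eq:doub} and the fact that $\nu_n$ is non-increasing,
and the second uses \eqref{eq:nu}. If $\iota=0$, the last integrand is
$\lesssim\tau^{-1/2}$. If $\iota=\kappa=1$, the last integral equals $2\Omega_1(L)^{1/2}$.
In both cases the integral is
$\lesssim(\int_0^Lw^{2\iota})^{1/2}\lesssim\|w^\iota k_p\|_2$, since $aL\le1$.
Our choice of $c$ now gives (ii).
\end{proof}

A sequence of such examples can be combined into a single one.

\begin{lem}\label{lem:ub}
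Let $g_1,g_2,\dots$ be continuous functions on $(0,\infty)$, uniformly bounded on each
$[\varepsilon,\infty)$. Suppose that $\sup_k(T_0(g_k)+T_1(g_k))<\infty$ and
$\sup_k\|\Gamma_{g_k,w}\|=\infty$. Then for some $(c_k)\in\ell^1$ the function
$h=\sum c_kg_k$ satisfies $T_0(h)+T_1(h)<\infty$, while $\Gamma_{h,w}$ is unbounded.
\end{lem}

\begin{proof}
For every $(c_k)\in\ell^1$ the series converges uniformly on each $[\varepsilon,\infty)$,
and $T_\kappa(h)\le\sum|c_k|T_\kappa(g_k)$. For unit vectors $u,v$ with compact support
in $(0,\infty)$, the map $(c_k)\mapsto\langle\Gamma_{h,w}u,v\rangle$ is a bounded
functional on $\ell^1$. If every $\Gamma_{h,w}$ were bounded, the uniform boundedness
principle would give $\sup_k\|\Gamma_{g_k,w}\|<\infty$.
\end{proof}

\subsection{The reproducing kernel thesis}

Let $K_\kappa(w)$ be the least constant such that
$\|\Gamma_{h,w}\|\le K_\kappa(w)T_\kappa(h)$ for all $h$, with $K_\kappa(w)=\infty$ if there
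is no such constant.

\begin{thm}\label{thm:main}
Let $w$ be a regular weight. Then
\[
K_\kappa(w)\asymp\sqrt{\Lambda_\kappa}\qquad(\kappa=0,1),
\]
with constants depending only on $\beta$. Moreover:\\
(i) If $\Lambda_0<\infty$, then each of the conditions $T_0(h)<\infty$ and $T_1(h)<\infty$
is equivalent to the boundedness of $\Gamma_{h,w}$.\\
(ii) If $\Lambda_0=\infty$, then there is a real continuous $h$ on $(0,\infty)$ for which
both conditions hold and $\Gamma_{h,w}$ is unbounded.
\end{thm}

\begin{proof}
If $T_\kappa(h)\le1$, then by Lemma \ref{lem:box} the functions $b_l=a_l+a_{l+1}$ satisfy
the hypothesis of Proposition \ref{prop:emb}, up to a constant. Lemma \ref{lem:tri} then
gives $K_\kappa(w)\lesssim\sqrt{\Lambda_\kappa}$. The reverse inequality follows from
Proposition \ref{prop:ex} and the fact that $K_\kappa(w)\ge1$. With Lemma \ref{lem:same}
this also proves (i).

In case (ii) we have $\Lambda_1=\infty$. The number of points of a descent in a fixed
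interval $[\varepsilon,1]$ is bounded. Hence there is a sequence of descents with
$\sum_j\lambda_1(t_j)\to\infty$, such that either all of them lie in $[1,\infty)$ or
their last points tend to $0$. Apply Proposition \ref{prop:ex} with $\kappa=1$ to each,
and replace the resulting $h$ by $g(t)=\chi(t/(32R))h(t)$.

Since $g=h$ on $(0,4R]$, the compression to $L^2(0,2R)$ is unchanged. The quantities $T_0$
and $T_1$ are invariant under multiplication of $h$ by $e^{iyt}$, so Fourier inversion for
$\chi$ gives $T_0(g)+T_1(g)\lesssim1$. In the first case the functions $g$ are uniformly
bounded, by Proposition \ref{prop:ex}(iii). In the second, each is bounded and only
finitely many are non-zero on any $[\varepsilon,\infty)$. Thus Lemma \ref{lem:ub} applies.
As $T_\kappa(\overline h)=T_\kappa(h)$, we may finally pass to the real or the imaginary
part.
\end{proof}

In view of this theorem, we need not specify $\kappa$ when saying that the thesis holds
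or fails.

\begin{cor}\label{cor:mono}
The reproducing kernel thesis holds for every non-decreasing regular weight. It holds for
a non-increasing regular weight $w$ if and only if $w$ is bounded and either
$\inf w>0$ or $w\in L^2(0,\infty)$.
\end{cor}

\begin{proof}
If $w$ is non-decreasing, or is bounded above and away from zero, then descents have
bounded length. Suppose that $w$ is non-increasing, bounded and in $L^2$. A descent then
has boundedly many points in $(0,1]$. Since $t_{j+1}\ge2^{1/\beta}t_j$, its other points
contribute $\lesssim\|w\|_2^2/\Omega_1(1)$ to $\sum\lambda_1(t_j)$. So $\Lambda_1<\infty$.

Conversely, let $w$ be non-increasing with $\Lambda_1<\infty$. For each $j\in\ZZ$ with
$\inf w<2^{-j}<\sup w$, choose $t_j$ with $w(t_j)=2^{-j}$. Then
$\sum\lambda_1(t_j)<\infty$, and by \eqref{eq:omega}
\[
\Omega_1(t_{j-1})\ge(1-4\lambda_1(t_j))\,\Omega_1(t_j).
\]
Hence the numbers $\Omega_1(t_j)$ are bounded above and away from zero. If $w$ were
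unbounded we would have $t_j\to0$ as $j\to-\infty$, a contradiction. If $\inf w=0$, then
$t_j\to\infty$ as $j\to\infty$, and so $w\in L^2$.
\end{proof}

\begin{ex}{\rm
(i) For $w(t)=t^\alpha$ with $\alpha>-\frac12$, the thesis holds if and only if
$\alpha\ge0$. The case $\alpha=0$ is Bonsall's theorem.\\

(ii) For $w(t)=(1+t)^\alpha$, it holds if and only if $\alpha\ge0$ or $\alpha<-\frac12$.
For $w(t)=(1+t)^{-1/2}(\log(e+t))^{-a}$ with $a\ge0$, it holds if and only if
$a>\frac12$.\\

(iii) If $w$ is regular and $tw(t)^2$ is non-decreasing, then $\lambda_0=1$. Counting the
points \eqref{eq:sj}, we obtain
\[
K_0(w)^2\asymp1+\log\sup_{s\le t}\frac{w(s)}{w(t)}.
\]
So the thesis fails for any such weight that tends to $0$ at infinity, however slowly.}
\end{ex}

\subsection{Power weights and the Glover operator}

For negative powers we can measure the failure in terms of the McMillan degree. The upper
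bound comes from a logarithmic inequality in the spirit of Brezis and Gallouet \cite{BG}.
The Glover operator is the case $\alpha=-\frac14$.

\begin{thm}\label{thm:power}
Let $w(t)=t^\alpha$ with $-\frac12<\alpha<0$, and let $\kappa\in\{0,1\}$. The following
hold, with constants depending only on $\alpha$.\\
(i) If $\Gamma_{h,w}$ is a non-zero Hilbert--Schmidt operator, then
\[
\|\Gamma_{h,w}\|\lesssim T_\kappa(h)
\Big(\log\Big(e+\frac{\|\Gamma_{h,w}\|_{HS}}{T_\kappa(h)}\Big)\Big)^{1/2}.
\]
(ii) For $n\ge2$, the supremum of $\|\Gamma_{h,w}\|/T_\kappa(h)$ over the non-zero stable
systems of McMillan degree at most $n$ is comparable to $\sqrt{\log n}$.\\
(iii) There is a diffusive system \eqref{eq:diff} with $\int d|\mu|(p)/|\re p|<\infty$
such that $T_0(h)$ and $T_1(h)$ are finite and $\Gamma_{h,w}$ is unbounded.
\end{thm}

\begin{proof}
Put $\rho=1+2\alpha$, so that $\Omega(t)\asymp t^\rho$ and $\lambda\asymp1$.

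(i) The test functions span a dense subspace, so we may normalize $T_\kappa(h)=1$.
Let $H=e+\|\Gamma_{h,w}\|_{HS}^2$. Let $\sigma$ be the measure on $\RR\times\ZZ$ with
density $b_l=a_l+a_{l+1}$ on $\RR\times\{l\}$. For a dyadic interval $I$ of length
$2^{-n}$, put $Q_I=I\times\{l:l\ge n\}$ and $\sigma_I=\sigma(Q_I)$. Lemma \ref{lem:box}
gives $\sigma_I\lesssim|I|^\rho$. Direct integration, as in \cite[Prop.~2.5]{AP}, shows that
$\|\Gamma_{h,w}\|_{HS}^2\asymp\int t^{4\alpha+1}|h(t)|^2\,dt$. Hence
\beq\label{eq:hs}
\sum_I\sigma_I|I|^{-\rho}\lesssim\sum_l2^{l\rho}\int b_l
\lesssim\sum_l2^{l(4\alpha+1)}\|h_l\|_2^2\lesssim H.
\eeq
We claim that, for every dyadic interval $J$,
\beq\label{eq:energy}
\sum_{I\subseteq J}\sigma_I^2|I|^{-\rho}\lesssim\sigma_J\log H.
\eeq
We may assume that $\sigma_J>0$. In each generation of subintervals of $J$, the $\sigma_I$
add up to at most $\sigma_J$. A generation with $|I|^\rho\ge\sigma_J$ thus contributes at
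most $\sigma_J^2|I|^{-\rho}$, and these bounds sum to $O(\sigma_J)$. Intervals with
$|I|^\rho\le\sigma_J/H$ have $\sigma_I\lesssim\sigma_J/H$, so together they contribute
$O(\sigma_J)$, by \eqref{eq:hs}. There remain $O(\log H)$ generations, each contributing
$O(\sigma_J)$. This proves \eqref{eq:energy}.

We now use the dyadic Carleson embedding theorem (cf.\ \cite{NTV}): if $\gamma_I\ge0$ and
$\sum_{I\subseteq J}\gamma_I\le B\sigma_J$ for all $J$, then
$\sum_I\gamma_Ig_I^2\le4B\|g\|_{L^2(\sigma)}^2$ for $g\ge0$, where $g_I$ is the
$\sigma$-mean of $g$ on $Q_I$. (The sets $Q_I$ are nested or disjoint, so
$\sum_{g_I>t}\gamma_I\le B\sigma\{\sup_Ig_I1_{Q_I}>t\}$, and Doob's inequality applies.)
With \eqref{eq:energy} this gives
\beq\label{eq:dyad}
\sum_I|I|^{-\rho}\Big(\int_{Q_I}g\,d\sigma\Big)^2\lesssim\|g\|_{L^2(\sigma)}^2\log H.
\eeq

Let $u\in L^2$ have compact support, and put $F_n=S_n(wu)-S_{n-1}(wu)$. For $|I|=2^{-n}$
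let $\varphi_I=\sup_I|F_n|$. Then
\[
\sum_{|I|=2^{-n}}\varphi_I^2\lesssim2^n\|F_n\|_2^2+2^{-n}\|F_n'\|_2^2
\lesssim2^{n\rho}\int_{2^n}^{2^{n+1}}|u|^2,
\]
so $\sum_I|I|^\rho\varphi_I^2\lesssim\|u\|_2^2$. Also
$|S_l(wu)(\xi)|\le\sum_I\varphi_I1_{Q_I}(\xi,l)$. Integrate this against $g\,d\sigma$, and
apply the Cauchy--Schwarz inequality and \eqref{eq:dyad}. By duality we get
$\sum_l\int b_l|S_l(wu)|^2\lesssim\|u\|_2^2\log H$, and Lemma \ref{lem:tri} gives (i).

(ii) Here $\Gamma_{h,w}$ has rank at most $n$, so
$\|\Gamma_{h,w}\|_{HS}\le\sqrt n\,\|\Gamma_{h,w}\|$. By (i), the ratio
$Y=\|\Gamma_{h,w}\|/T_\kappa(h)$ satisfies $Y^2\lesssim\log(e+\sqrt n\,Y)$, whence
$Y^2\lesssim\log n$. In the other direction, the points $t_j=2^{j/|\alpha|}$,
$1\le j\le N$, form a descent. Proposition \ref{prop:ex} yields a stable system of degree
at most $2^{1+\rho(N-1)/|\alpha|}$ with $Y^2\gtrsim N$. Take the largest $N$ for which this
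bound on the degree is at most $n$.

(iii) Take the systems just constructed, with $\kappa=1$ and $N\to\infty$. Replacing $h(t)$
by $r^\rho h(rt)$ conjugates $\Gamma_{h,w}$ by a unitary dilation, and so preserves its
norm, $T_0$ and $T_1$. It multiplies $\int d|\mu|(p)/|\re p|$ by $r^{2\alpha}$. We may
therefore arrange that this integral is at most $1$ for each system, and then
$|h(t)|\le1/t$. Now apply Lemma \ref{lem:ub}, and take the same $\ell^1$ combination of
the measures.
\end{proof}

By \cite[Prop.~2.1 and Cor.~2.3]{AP}, the system in (iii) is BIBO stable and its unweighted
Hankel operator is nuclear. Its measure cannot be positive and supported on the negative
real axis. For such a measure, testing on $k_{-x}$ gives
$\mu(-2x,0)\lesssim T_0(h)x^{1+2\alpha}$, which implies boundedness by
\cite[Thm.~2.7]{AP}.

\begin{rem}
When $w$ is regular and $\Lambda_0=\infty$, changing the shape of the test functions does
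not restore the norm estimate. Fix $g\in L^2(0,\infty)$, and let $T^g(h)$ be the supremum
of $\|\Gamma_{h,w}u\|_2$ over the functions $u(t)=L^{-1/2}g(t/L)e^{iyt}$, where $L>0$ and
$y\in\RR$. If $g\in C_c^\infty(0,\infty)$, Fourier inversion for $g(t)e^t$ gives
$T^g\le C_gT_0$. For general $g$ and bounded $\Gamma_{h,w}$, approximation then gives
$T^g(h)\le C_{g,\varepsilon}T_0(h)+\varepsilon\|\Gamma_{h,w}\|$ for every $\varepsilon>0$.
Hence $T^g(h)/\|\Gamma_{h,w}\|\to0$ along the examples of Proposition \ref{prop:ex} as
$\sum_j\lambda(t_j)\to\infty$.
\end{rem}

\end{document}
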